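\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Exact Dynamic Range--Robustness Tradeoff for the Chinese Remainder Theorem with Non-Uniformly Bounded Integer Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust versions of the Chinese remainder theorem (CRT) recover the folding integers of an unknown integer from inexact remainders. For arbitrary positive integer moduli and integer remainder errors, with a separate integer bound on each error, Guo and Xia determined exactly when this recovery is possible. They obtained a separation margin criterion, a formula for the dynamic range, and a description of all tolerable error bound vectors. This paper proves the three results, in the same generality, by a shorter argument. Of two integers that can be confused, we keep the larger and eliminate the smaller. This single step writes the ambiguous integers as a union of explicit intervals. The margin criterion says that all the intervals are empty, and the dynamic range formula picks out their smallest left endpoint. No monotonicity theorem or optimization over differences is needed. We also reduce the dynamic range to a search over one integer, provided that there are at least two moduli and each modulus exceeds twice the sum of its own error bound and any other one.
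\end{abstract}

\begin{IEEEkeywords}
Chinese remainder theorem, dynamic range, folding integers, non-uniform remainder errors, robust CRT.
\end{IEEEkeywords}

\section{Introduction}

By the Chinese remainder theorem (CRT), a nonnegative integer below the least common multiple (lcm) of several moduli is fixed by its remainders \cite{Ding96}. In applications such as phase unwrapping, the remainders are measured, and a slight inaccuracy can move the CRT solution far from the true value. Robust CRT therefore aims at the quotients, known as folding integers. With these in hand, the integer can be estimated as accurately as its remainders were measured \cite{XiaWang07,WangXia10,XiaoXiaWang14}.

Larger errors can be tolerated if the unknown integer is confined to a shorter interval. For two moduli, this tradeoff was studied by Parhami \cite{Parhami15} and determined exactly by Xiao, Xia, and Huo \cite{XiaoXiaHuo17}. For any number of moduli with one common error bound, it was determined by Xiao, Huang, Ye, and Xiao through a pseudo metric on remainder vectors \cite{Xiao18}.

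Guo and Xia \cite{GuoXia26} allowed each remainder its own error bound, with all errors and bounds being integers. They proved that recovery on a given interval is possible exactly when a separation margin is positive. They also found the longest such interval for given bounds, and all tolerable bounds for a given interval. To our knowledge, theirs is the only existing proof of these results. It attaches an observation set to each folding integer vector and tests two such sets for overlap through the difference $s=N-N'$ of two integers. This difference does not record how large $N$ and $N'$ are. The dynamic range is therefore obtained in a second stage, which minimizes $\max\{N,N'\}$ for each $s$, minimizes again over $s$ according to its sign, and applies a monotonicity theorem for the margin.

In this paper, we keep the larger integer $N$ as the variable. The smaller integer $N'$ is subject to two lower bounds and two upper bounds, and comparing them leaves an explicit interval of values of $N$. This interval is empty exactly when the margin of the pair is positive. Otherwise, its left endpoint is the number that the second stage of \cite{GuoXia26} computes. One calculation thus gives both the criterion and the dynamic range.

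The statement of Theorem~\ref{thm:main}, the quantities appearing in it, and the midpoint argument of Lemma~\ref{lem:mid} are due to \cite{GuoXia26}. The view of the dynamic range as a first point of failure is present in both \cite{Xiao18} and \cite{GuoXia26}. Removing a variable by comparing its lower and upper bounds is the classical Fourier--Motzkin step \cite{Dantzig73}. Our contribution is the use of this step to describe all ambiguous integers, and the shorter proof that results. The proof relies on no outside result.

Section~\ref{s2} fixes the model. Section~\ref{s3} states and proves the tradeoff. Section~\ref{s4}, which the main proof does not use, gives a one-variable formula for sufficiently small error bounds and relates it to the uniform case. Section~\ref{s5} contains closing remarks.

\emph{Notation:} The set $[a,b]_{\mathbb Z}$ consists of the integers $x$ with $a\le x\le b$, and may be empty. The indices $i,j,k$ run from $1$ to $L$. For vectors, $\boldsymbol\lambda\preceq\boldsymbol\tau$ means $\lambda_i\le\tau_i$ for all $i$.

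\section{Problem Setup}\label{s2}

Fix positive integer moduli $m_1,\ldots,m_L$, not necessarily co-prime, and let $M$ be their lcm. The \emph{folding integers} and \emph{remainders} of an integer $N\ge0$ are
\[
n_i(N)=\lfloor N/m_i\rfloor,\qquad r_i(N)=N-n_i(N)m_i ,
\]
and $\mathbf n(N)=(n_1(N),\ldots,n_L(N))$ is its \emph{folding integer vector}. Given an error bound vector $\boldsymbol\tau\in\mathbb Z_{\ge0}^L$, an \emph{observation} of $N$ is an integer vector $\widetilde{\mathbf r}$ such that
\[
0\le\widetilde r_i<m_i,\qquad |\widetilde r_i-r_i(N)|\le\tau_i
\qquad\text{for all }i.
\]

Robust determination on an interval means that each observation of an integer in the interval identifies its folding integer vector. This is expressed by the following definition.

\begin{defn}[Dynamic range]
An integer range length $D\ge1$ is \emph{admissible} under $\boldsymbol\tau$ if no two integers in $[0,D-1]_{\mathbb Z}$ with different folding integer vectors have a common observation. The largest admissible length is the \emph{dynamic range} $D(\boldsymbol\tau)$.
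\end{defn}

We attribute each confusion to the larger of the two integers involved.

\begin{defn}[Ambiguous integer]
An integer $N$ is \emph{ambiguous} if it has a common observation with some $N'\in[0,N-1]_{\mathbb Z}$ for which $\mathbf n(N')\ne\mathbf n(N)$.
\end{defn}

Thus $D$ is admissible exactly when no integer below $D$ is ambiguous. The integer $M$ is ambiguous, since it has the same remainders as $0$. Consequently,
\begin{equation}\label{eq:first}
D(\boldsymbol\tau)=\min\{N: N\text{ is ambiguous}\}\le M .
\end{equation}

\section{Exact Dynamic Range--Robustness Tradeoff}\label{s3}

We first find all ambiguous integers below $D$, and then read the tradeoff from the answer.

\subsection{Intervals of Ambiguous Integers}

\begin{lemma}\label{lem:mid}
Two nonnegative integers $N,N'$ have a common observation if and only if $|r_i(N)-r_i(N')|\le2\tau_i$ for all $i$.
\end{lemma}

\begin{proof}
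Necessity is the triangle inequality. For sufficiency, take $\widetilde r_i=\lfloor(r_i(N)+r_i(N'))/2\rfloor$. It lies between the two remainders, and its distance from each is at most $\lceil|r_i(N)-r_i(N')|/2\rceil\le\tau_i$.
\end{proof}

Fix $1\le D\le M$ and let $\mathcal F(D)=\{\mathbf n(N):0\le N<D\}$. The integers in $[0,D-1]_{\mathbb Z}$ with a given vector $\mathbf n\in\mathcal F(D)$ are those satisfying $n_im_i\le N<(n_i+1)m_i$ for all $i$. They form the nonempty interval $[\alpha,\beta]_{\mathbb Z}$, where
\[
\alpha=\max_i n_im_i,\qquad
\beta=\min\bigl\{D,\ \min_i(n_i+1)m_i\bigr\}-1 .
\]
From now on, a \emph{pair} $(\mathbf n,\mathbf n')$ consists of distinct vectors in $\mathcal F(D)$, and $[\alpha',\beta']_{\mathbb Z}$ is the interval of $\mathbf n'$. Put
\begin{gather*}
c_i=(n_i-n_i')m_i,\\
p=\max_i(c_i-2\tau_i),\qquad q=\min_i(c_i+2\tau_i).
\end{gather*}
For $N\in[\alpha,\beta]_{\mathbb Z}$ and $N'\in[\alpha',\beta']_{\mathbb Z}$, we have
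\begin{equation}\label{eq:diff}
r_i(N)-r_i(N')=N-N'-c_i .
\end{equation}
Call the pair \emph{descending} if $\beta'<\alpha$. The two intervals are disjoint, so exactly one of $(\mathbf n,\mathbf n')$ and $(\mathbf n',\mathbf n)$ is descending.

\begin{lemma}\label{lem:elim}
The set of ambiguous integers below $D$ is the union, over all descending pairs, of the sets
\[
\mathcal B=
\begin{cases}
\bigl[\max\{\alpha,\alpha'+p\},\ \min\{\beta,\beta'+q\}\bigr]_{\mathbb Z}, & p\le q,\\
\emptyset, & p>q.
\end{cases}
\]
\end{lemma}

\begin{proof}
Fix a descending pair and $N\in[\alpha,\beta]_{\mathbb Z}$. By Lemma~\ref{lem:mid} and \eqref{eq:diff}, the integers $N'\in[\alpha',\beta']_{\mathbb Z}$ having a common observation with $N$ are those satisfying
\[
\max\{\alpha',N-q\}\le N'\le\min\{\beta',N-p\}.
\]
Such an integer exists exactly when each lower bound is at most each upper bound. Since $\alpha'\le\beta'$, this means $p\le q$ and $\alpha'+p\le N\le\beta'+q$, that is, $N\in\mathcal B$. Finally, any two integers $0\le N'<N<D$ with different folding integer vectors belong to a descending pair.
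\end{proof}

\subsection{Separation Margin, Dynamic Range, and Tolerable Bounds}

To state the results of \cite{GuoXia26} in their original form, we recall three definitions. First, for each pair, let
\begin{equation}\label{eq:lu}
\ell=\max\{\alpha-\beta',p\},\qquad u=\min\{\beta-\alpha',q\}.
\end{equation}
The \emph{separation margin} $\Delta(\boldsymbol\tau,D)$ is the minimum of $\ell-u$ over all pairs, or $+\infty$ if there is no pair.

Second, take $D=M$ and let $\mathcal P_{\boldsymbol\tau}$ be the set of pairs with $\ell\le u$. For such a pair, disjointness of the two intervals gives either $\ell>0$ or $u<0$. Set $s^\star=\ell$ in the first case and $s^\star=u$ in the second, and define
\begin{align}
T_{\boldsymbol\tau}(\mathbf n,\mathbf n')
&=\max\{\alpha',\alpha-s^\star\}+\max\{s^\star,0\}\notag\\
&=\max\{\alpha,\ \alpha',\ \alpha'+s^\star,\ \alpha-s^\star\}.\label{eq:T}
\end{align}

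Third, let $\Lambda_D$ consist of the vectors $\boldsymbol\lambda$ given by
\begin{equation}\label{eq:lambda}
\lambda_i=\lceil|s-c_i|/2\rceil,\qquad s=N-N',
\end{equation}
for all pairs and all $N\in[\alpha,\beta]_{\mathbb Z}$, $N'\in[\alpha',\beta']_{\mathbb Z}$. Let $\Lambda_D^{\min}$ be its set of minimal elements under $\preceq$.

\begin{thm}[{Guo and Xia \cite[Ths.~1, 3, and 4]{GuoXia26}}]\label{thm:main}
Let $m_1,\ldots,m_L$ be positive integers, let $\boldsymbol\tau\in\mathbb Z_{\ge0}^L$, and let $1\le D\le M$.

(i) $D$ is admissible under $\boldsymbol\tau$ if and only if $\Delta(\boldsymbol\tau,D)>0$.

(ii) If $\mathcal P_{\boldsymbol\tau}=\emptyset$, then $D(\boldsymbol\tau)=M$. Otherwise,
\[
D(\boldsymbol\tau)=\min_{(\mathbf n,\mathbf n')\in\mathcal P_{\boldsymbol\tau}}T_{\boldsymbol\tau}(\mathbf n,\mathbf n').
\]

(iii) $D$ is admissible under $\boldsymbol\tau$ if and only if no $\boldsymbol\lambda\in\Lambda_D^{\min}$ satisfies $\boldsymbol\lambda\preceq\boldsymbol\tau$.
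\end{thm}

\begin{proof}
Exchanging $\mathbf n$ and $\mathbf n'$ turns $(\ell,u,s^\star)$ into $(-u,-\ell,-s^\star)$, which changes neither $\ell-u$ nor \eqref{eq:T}. In (i) and (ii), we may therefore use descending pairs only.

(i) Since $\alpha\le\beta$ and $\alpha'\le\beta'$, the conditions $\mathcal B\ne\emptyset$ and $\ell\le u$ both reduce to the same three inequalities:
\[
p\le q,\qquad \alpha'+p\le\beta,\qquad \alpha\le\beta'+q .
\]
Hence $\Delta(\boldsymbol\tau,D)>0$ exactly when every $\mathcal B$ is empty. By Lemma~\ref{lem:elim}, this says that $D$ is admissible.

(ii) Take $D=M$. As just seen, the nonempty sets $\mathcal B$ come from the descending pairs in $\mathcal P_{\boldsymbol\tau}$. For these pairs, $\ell\ge\alpha-\beta'>0$, so $s^\star=\ell$. Using $\alpha'+(\alpha-\beta')\le\alpha$, we get
\begin{equation}\label{eq:Tsimple}
\begin{aligned}
T_{\boldsymbol\tau}(\mathbf n,\mathbf n')&=\max\{\alpha,\alpha'+\ell\}\\
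&=\max\{\alpha,\alpha'+p\}=\min\mathcal B .
\end{aligned}
\end{equation}
The claim now follows from Lemma~\ref{lem:elim} and \eqref{eq:first}.

(iii) By \eqref{eq:diff} and Lemma~\ref{lem:mid}, the vector in \eqref{eq:lambda} satisfies $\boldsymbol\lambda\preceq\boldsymbol\tau$ exactly when $N$ and $N'$ have a common observation. So $D$ is inadmissible exactly when some element of $\Lambda_D$ lies below $\boldsymbol\tau$. As $\Lambda_D$ is finite, that element can be taken minimal.
\end{proof}

\begin{remark}[Comparison with the original proof]
Lemma~\ref{lem:elim} takes the place of the overlap test \cite[Lemma~2]{GuoXia26} and of the two-stage minimization \cite[Lemma~3]{GuoXia26}. It also gives more information, since it lists every ambiguous integer below $D$. Formula \eqref{eq:Tsimple} shows that $s^\star$ can be dropped from the computation of the dynamic range.

The monotonicity of the margin \cite[Th.~2]{GuoXia26} was not used. It can be read directly from \eqref{eq:lu}: increasing $D$ or any $\tau_i$ removes no pair, raises no $\ell$, and lowers no $u$.
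\end{remark}

\begin{example}\label{ex}
Let $(m_1,m_2,m_3)=(4,5,8)$, $\boldsymbol\tau=(1,0,2)$, and $D=M=40$. For $\mathbf n=(2,1,1)$ and $\mathbf n'=(1,0,0)$, we have $\alpha=8$, $\beta=9$, $\alpha'=\beta'=4$, and $p=q=5$. Thus $\mathcal B=\{9\}$. Indeed, $9$ and $4$ have remainder vectors $(1,4,1)$ and $(0,4,4)$, and both admit the observation $(0,4,2)$.

Since $\tau_2=0$, an ambiguous $N\le8$ would have to be confused with $N-5$. For $N=5,6,7$, the third remainders differ by $5>2\tau_3$. For $N=8$, the first remainders differ by $3>2\tau_1$. Hence $D(\boldsymbol\tau)=9$. This is not a multiple of any modulus, so the term $\alpha'+p$ in \eqref{eq:Tsimple} cannot be omitted.
\end{example}

\section{Special Cases and Connections}\label{s4}

For small error bounds, the first ambiguous integer can be found without going through pairs. Write $m_{\min}=\min_i m_i$. The first half of the proof below adapts the reduction used for a uniform bound in \cite[proof of Th.~2]{Xiao18}.

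\begin{cor}\label{cor:small}
Suppose that $L\ge2$ and $2(\tau_i+\tau_j)<m_i$ whenever $i\ne j$. Then $D(\boldsymbol\tau)$ is the smallest integer $x\ge m_{\min}$ such that
\begin{equation}\label{eq:test}
|r_i(x)-r_j(x)|\le2(\tau_i+\tau_j)\qquad\text{for all }i,j .
\end{equation}
\end{cor}

\begin{proof}
Call this smallest integer $X$. It exists because $M$ satisfies \eqref{eq:test}.

Let $N$ be ambiguous, let $N'<N$ witness this, and put $c_i=(n_i(N)-n_i(N'))m_i$. These numbers lie in $[0,N]_{\mathbb Z}$ and are not all zero. Lemma~\ref{lem:mid} and \eqref{eq:diff} give $|c_i-c_j|\le2(\tau_i+\tau_j)$. Set $x=\max_i c_i$, so that $m_{\min}\le x\le N$. The hypothesis yields $0\le x-c_i<m_i$, and hence $r_i(x)=x-c_i$. Thus $x$ satisfies \eqref{eq:test}, and $X\le N$.

By \eqref{eq:first}, it remains to show that $X$ is ambiguous. Some remainder $r_k(X)$ is zero, since otherwise $X>m_{\min}$ and $X-1$ would also satisfy \eqref{eq:test}. Let
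\[
y=\max\bigl\{0,\ \max_i(r_i(X)-2\tau_i)\bigr\}.
\]
By \eqref{eq:test}, $|y-r_j(X)|\le2\tau_j$ for every $j$. In particular, $y\le2\tau_k$, which is less than $m_{\min}$ by the hypothesis. So $y<X$, all remainders of $y$ equal $y$, and $\mathbf n(y)=\mathbf 0\ne\mathbf n(X)$. By Lemma~\ref{lem:mid}, $X$ is ambiguous.
\end{proof}

The integer $X$ is always a multiple of a modulus, so Example~\ref{ex} shows that the restriction on the error bounds cannot simply be dropped.

Suppose now that $L\ge2$ and all bounds equal $\tau$, with $4\tau<m_{\min}$. Since $X$ has a zero remainder, Corollary~\ref{cor:small} becomes
\[
D(\tau,\ldots,\tau)=\min\bigl\{x\ge m_{\min}:\max_i r_i(x)\le4\tau\bigr\}.
\]
For these values of $\tau$, this recovers \cite[Cor.~2]{GuoXia26}, the integer-error form of \cite[Th.~3 and Cor.~3]{Xiao18}. Taking $\tau=0$ gives the classical value $M$.

\section{Conclusion}\label{s5}

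We gave a short proof of the tradeoff of Guo and Xia for arbitrary moduli and integer remainder errors with individual integer bounds. Eliminating the smaller of two confusable integers exhibits the ambiguous integers as a union of intervals. The margin criterion tests whether this union is empty, and the dynamic range formula locates its first point. The description of the tolerable error bounds needs only the midpoint argument. Under the additional hypothesis of Corollary~\ref{cor:small}, the dynamic range can be found by comparing the remainders of a single integer with one another.

\begin{thebibliography}{9}

\bibitem{Ding96}
C.~Ding, D.~Pei, and A.~Salomaa, \emph{Chinese Remainder Theorem: Applications in Computing, Coding, Cryptography}. Singapore: World Scientific, 1996.

\bibitem{XiaWang07}
X.-G. Xia and G.~Wang, ``Phase unwrapping and a robust Chinese remainder theorem,'' \emph{IEEE Signal Process. Lett.}, vol.~14, no.~4, pp.~247--250, 2007.

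\bibitem{WangXia10}
W.~Wang and X.-G. Xia, ``A closed-form robust Chinese remainder theorem and its performance analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~11, pp.~5655--5666, 2010.

\bibitem{XiaoXiaWang14}
L.~Xiao, X.-G. Xia, and W.~Wang, ``Multi-stage robust Chinese remainder theorem,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~18, pp.~4772--4785, 2014.

\bibitem{Parhami15}
B.~Parhami, ``Digital arithmetic in nature: Continuous-digit RNS,'' \emph{Comput. J.}, vol.~58, no.~5, pp.~1214--1223, 2015.

\bibitem{XiaoXiaHuo17}
L.~Xiao, X.-G. Xia, and H.~Huo, ``Towards robustness in residue number systems,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~6, pp.~1497--1510, 2017.

\bibitem{Xiao18}
H.~Xiao, Y.~Huang, Y.~Ye, and G.~Xiao, ``Robustness in Chinese remainder theorem for multiple numbers and remainder coding,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~16, pp.~4347--4361, 2018. Statement numbers refer to arXiv:1708.04089.

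\bibitem{GuoXia26}
G.~Guo and X.-G. Xia, ``Exact dynamic range--robustness tradeoff for Chinese remainder theorem under non-uniformly bounded remainder errors,'' arXiv:2609.22615, Sep. 2026.

\bibitem{Dantzig73}
G.~B. Dantzig and B.~C. Eaves, ``Fourier--Motzkin elimination and its dual,'' \emph{J. Combin. Theory Ser. A}, vol.~14, no.~3, pp.~288--297, 1973.

\end{thebibliography}

\end{document}
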